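# A Redundancy Dichotomy for SoftBinary Coding of Compact Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftBinary Coding (SBC) represents a source by bits that are conditionally independent given the input, and transmits them by channel simulation. On low-dimensional sources it outperforms deterministic quantization of the same input. We ask how much of this advantage survives when the encoder sees $d$ i.i.d. samples. We assume compact alphabets, a continuous additive distortion, and a fixed trade-off parameter that does not correspond to a straight segment of the rate–distortion function.

There are two possibilities. If an optimal test channel splits into conditionally independent bits, then binary latents with an unrestricted prior approach the rate–distortion bound already at $d=1$. Otherwise, the least redundancy is $(\frac12+o(1))\log d$ per vector, which a fixed-rate deterministic vector quantizer also attains. The lower bound allows any number of latents, any networks, any prior and any exact channel simulator. The second case includes uniform sources on three or more letters under Hamming distortion, the circle at every positive rate, and the ramp at positive rates for all but countably many trade-off parameters. The Gaussian source is not covered.

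## 1 Introduction

Ozyilkan et al. (2026) introduced SBC as an alternative to nonlinear transform coding. An encoder maps the input to the parameters of $L$ independent Bernoulli variables, and a polar-code-based simulator delivers a sample of them to the decoder. The simulator handles many inputs at once, so its overhead can be amortized away. Their experiments on low-dimensional sources show shaping gains, and they propose binary latents as a route to the rate–distortion bound. This raises three questions.

i) Can more latents and larger networks close the remaining gap?

ii) Does the advantage over deterministic quantization persist for high-dimensional inputs?

iii) Would a hyperprior or an autoregressive entropy model help?

In this work, we answer these questions for i.i.d. sources on compact alphabets with continuous distortion, away from straight segments of the rate–distortion function. Suppose no optimal test channel splits into bits (Definition 3.1). Then the gap is positive in every dimension $d$, and it grows as $\frac12\log d$ per vector, whatever the entropy model. Stochastic binary encoding, channel simulation and entropy modeling together save only $o(\log d)$ nats per vector over a fixed-rate quantizer. We verify this hypothesis for the circle and the ramp, two of the benchmarks on which SBC was evaluated.

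The $\frac12\log d$ redundancy of deterministic codes is classical (Pilc, 1968; Zhang et al., 1997; Yang & Zhang, 1999; see also Fan, 2026). It has a counterpart for channel simulation (Sriramu & Wagner, 2024; Flamich et al., 2025). Those converses concern the total block length, which SBC is free to send to infinity. They give no lower bound here, since an unrestricted stochastic encoder has zero redundancy at $d=1$.

The closest structural result is due to Shekhovtsov et al. (2022). They show that an exactly tight exponential-family variational autoencoder has a bilinear interaction between data and latents. Their approximate version needs every latent configuration to have probability bounded below, so it deteriorates exponentially in $L$. We need a statement that is uniform in $L$, admits deterministic bits, and tolerates a gap that tends to infinity.

Our proof borrows from several fields. We use the square test from direct-sum testing (Dinur & Golubev, 2019), conditioning on a few random coordinates (Montanari, 2008), and reverse hypercontractivity (Mossel et al., 2013). The main new steps are Lemmas A.2 and A.5.

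## 2 Background

### 2.1 SoftBinary codes and their redundancy

Let $\mathcal X,\mathcal Y$ be compact metric spaces, $p$ a probability measure of full support on $\mathcal X$, and $\rho:\mathcal X\times\mathcal Y\to\mathbb R$ continuous. Fix $\lambda>0$ and let $X\sim p^{\otimes d}$. Logarithms are natural.

A *code* consists of a finite $L$, a measurable encoder
$$q(z\mid x)=\prod_{i=1}^L q_i(z_i\mid x),\qquad z\in\{0,1\}^L,$$
a prior $\pi$ on $\{0,1\}^L$, and a decoder $g:\{0,1\}^L\to\mathcal Y^d$. Its *redundancy* is
$$\mathbb E\,D_{\rm KL}\big(q(\cdot\mid X)\,\|\,\pi\big)+\lambda\sum_{j=1}^d\mathbb E\,\rho(X_j,g_j(Z))-dV.$$
Here $V=\min_D\{R(D)+\lambda D\}$, and $R(\cdot)$ is the rate–distortion function of one sample. We consider three infima of the redundancy, each over all $L$:
$$0\le\Delta_d^{\rm any}\le\Delta_d^{\rm SBC}\le\Delta_d^{\rm VQ}.$$
The first allows every prior. The second requires a factorized prior, as in SBC. The third requires a deterministic encoder and a uniform prior.

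The best prior is the marginal of $Z$, which gives rate $I(X;Z)$. No exact channel simulator uses less (Li & El Gamal, 2018). Lower bounds on $\Delta_d^{\rm any}$ are therefore operational.

### 2.2 Optimal test channels

We use the dual form of the rate–distortion problem (Csiszár, 1974):
$$V=\min_\nu\Big\{-\int\log c_\nu\,dp\Big\},\qquad c_\nu(a)=\int e^{-\lambda\rho(a,y)}\nu(dy).$$
All minimizing probability measures give the same function $c_*$. The function
$$\sigma(y)=-\log\int \frac{e^{-\lambda\rho(a,y)}}{c_*(a)}\,p(da)$$
is nonnegative, and every minimizer is supported on $\mathcal Y_*=\{\sigma=0\}$. Define
$$K(a,y)=\frac{e^{\sigma(y)-\lambda\rho(a,y)}}{c_*(a)},\qquad \varphi(y)=\log K(\cdot,y)-\int\log K(a,y)\,p(da).\tag{1}$$
Each $K(\cdot,y)$ is a probability density with respect to $p$, and $\varphi(y)\in L^2(p)$ is its centered logarithm.

Let $\mathcal N$ be the set of probability measures $\nu$ on $\mathcal Y_*$ with $\int K(a,y)\nu(dy)=1$ for all $a$. It contains the minimizers. By (1), each $\nu\in\mathcal N$ gives an optimal test channel
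$$W_\nu(dy\mid a)=K(a,y)\,\nu(dy),$$
with mutual information $I_\nu=\iint K\log K\,dp\,d\nu$.

Call $\lambda$ *regular* if $I_\nu$ has the same value $I$ for all $\nu\in\mathcal N$. This fails only if $R(\cdot)$ has a straight segment of slope $-\lambda$, hence for at most countably many $\lambda$.

## 3 Redundancy of independent binary latents

### 3.1 Channels that split into bits

Log-likelihoods of conditionally independent observations add, and a bit contributes one of two possible terms. This suggests the following definition.

**Definition 3.1.** The problem $(p,\rho,\lambda)$ *splits into bits* if there are $\nu\in\mathcal N$ and $a_0\in\mathcal X$ with the following property. For $Y\sim W_\nu(\cdot\mid a_0)$, the vector $\varphi(Y)$ has the law of an almost surely convergent series of independent random vectors in $L^2(p)$, each taking at most two values.

**Theorem 3.2.** *In the setting of Sec. 2:*

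1. *If the problem splits into bits, then $\Delta_d^{\rm any}=0$ for every $d$.*
2. *If it does not split and $\lambda$ is regular, then $\Delta_d^{\rm any}>0$ for every $d$, and as $d\to\infty$,*
$$\Big(\frac12-o(1)\Big)\log d\ \le\ \Delta_d^{\rm any}\ \le\ \Delta_d^{\rm SBC}\ \le\ \Delta_d^{\rm VQ}\ \le\ \frac12\log d+O(1).$$

The lower bound is the main result and is proved in Appendix A. The other claims are proved in Appendix B.

### 3.2 Outline of the converse

Encode the same input twice, obtaining $Z$ and $Z'$, and exchange a random subset of their bits. The two originals and the two hybrids form a *square*. Because the encoder is a product, the hybrids have the same joint law with $X$ as the originals.

Suppose the redundancy is below $(\frac12-\varepsilon)\log d$. An anti-concentration inequality shows that, with probability bounded below, the code imitates an optimal test channel on $O(\log d)$ random coordinates. This step supplies the constant $\frac12$. When all four corners of a square behave in this way, their images under $\varphi$ nearly form a parallelogram in most coordinates. If almost all squares did so, the test channel would split into bits.

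The difficulty is to pass from some squares to almost all of them. We show that redrawing a small fraction of the bits changes the reconstruction only slightly. Outside a small exceptional set, this holds with probability tending to one. Reverse hypercontractivity then prevents the two kinds of squares from coexisting.

## 4 Information-theoretic sources

The circle and ramp are due to Bhadane et al. (2022). Both use squared error. We take $\mathcal Y$ to be the closed convex hull of the source, which loses nothing because projection onto it cannot increase distortion.

The **circle** is uniform on the unit circle in $\mathbb R^2$. The **ramp** is the random element $x_a(t)=((t+a)\bmod1)-\frac12$ of $L^2[0,1]$, with $a$ uniform on $\mathbb R/\mathbb Z$. The **uniform $M$-ary** source has Hamming distortion.

**Corollary 4.1.** *Part 2 of Theorem 3.2 applies to:*

1. *the uniform $M$-ary source, for all $M\ge3$ and $\lambda>0$;*
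2. *the circle, for all $\lambda>1$, which is the whole positive-rate regime;*
3. *the ramp, for every regular $\lambda$ with $I>0$.*

The proof is in Appendix C. In contrast, one latent bit realizes the optimal test channel when $M=2$. Moving from two letters to three thus changes the redundancy of SBC from zero to $(\frac12+o(1))\log d$.

## 5 Discussion

Under the hypotheses of part 2, no increase in the number of latents or the size of the networks closes the gap at a fixed input dimension. A gap of $\varepsilon$ nats per sample requires
$$d\ge(1-o(1))\frac{\log(1/\varepsilon)}{2\varepsilon}\qquad(\varepsilon\to0).$$
Deterministic quantizers achieve the same dimension to leading order. This is consistent with the gains measured at $d=1$. It also says nothing against the computational advantages of SBC, since the matching quantizer uses exhaustive search.

Several cases remain open. We do not determine $\Delta_d^{\rm SBC}$ when the problem splits only into bits that are marginally dependent. The uniform source on an interval fits our setting, but we have not determined the values of $\lambda$ at which it splits. The Gaussian source lies outside the setting. A Gaussian law is a limit of sums of independent two-valued variables, so a converse for it would need to use the factorized prior.

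## Impact Statement

This is a theoretical study of compression limits. We foresee no direct societal risk from it.

## A Proof of the lower bound in Theorem 3.2

The constants $c,C>0$ depend only on $(p,\rho,\lambda)$ and may change from line to line. In particular, they do not depend on $L$. Compactness gives $|\log K|\le C$. We write $\|\cdot\|$ for the norm of $L^2(p)$.

Consider any sequence of codes with $d\to\infty$ and redundancy at most $\log d$. We may take $\pi$ to be the marginal of $Z$. By continuity, we may also assume $0<q_i<1$. Put
$$S(x,z)=\sum_{j}\log K(x_j,g_j(z)),\qquad \ell(x,z)=\log\frac{q(z\mid x)}{\pi(z)}-S(x,z).$$
Let $P$ be the law of $(X,Z)$, and define the probability measure
$$Q(dx,z)=\pi(z)e^{S(x,z)}p^{\otimes d}(dx).$$
Then $dP=e^\ell dQ$. Expectations are under $P$ unless marked otherwise. By (1),
$$\text{redundancy}=\mathbb E\ell+\sum_j\mathbb E\sigma(g_j(Z)),\tag{2}$$
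and both terms are nonnegative. For every event $\mathcal E$,
$$P(\mathcal E,\ \ell\le s)\le e^sQ(\mathcal E).\tag{3}$$
Consequently $\mathbb E\ell_-\le1$ and $\mathbb E\ell_+\le1+\log d$. Also $I(X;Z)=\mathbb E(\ell+S)\le Cd$.

If $f,f'$ are probability densities with respect to $p$ whose logarithms are bounded by $C$, then
$$\int\sqrt{ff'}\,dp=1-\tfrac12\|\sqrt f-\sqrt{f'}\|^2\le\exp\big(-c\operatorname{Var}_p\log(f/f')\big).\tag{4}$$

### A.1 A single-letter obstruction

Let $Z,Z'$ be independent samples from a product measure on finitely many bits, and let $A$ be a uniformly random subset of the positions. The *square* has corners
$$Z^{00}=Z,\quad Z^{11}=Z',\quad Z^{01}=(Z_A,Z'_{A^c}),\quad Z^{10}=(Z'_A,Z_{A^c}).$$
For a map $y(\cdot)$ from bit strings to $\mathcal Y$, define its *defect*
$$\square=\big\|\varphi(y(Z^{00}))+\varphi(y(Z^{11}))-\varphi(y(Z^{01}))-\varphi(y(Z^{10}))\big\|^2.$$

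**Lemma A.1.** *If the problem does not split, there is $\tau>0$ such that, for every such measure and map and every $a_0\in\mathcal X$, the variable $Y=y(Z)$ satisfies*
$$\mathbb E\square+\int\Big|\mathbb E\frac{K(a,Y)}{K(a_0,Y)}-1\Big|\,p(da)+\mathbb E\sigma(Y)\ge4\tau.$$

*Proof.* Suppose all three terms tend to zero along a sequence $(Y_n,a_n)$. Pass to a subsequence on which $a_n\to a_0$ and $Y_n\to Y$ in law. Then $\sigma(Y)=0$ almost surely. The measure $\nu(dy)=\Pr(Y\in dy)/K(a_0,y)$ satisfies $\int K(a,y)\nu(dy)=1$ for all $a$. Integrating over $a$ shows that it has mass one. Thus $\nu\in\mathcal N$ and $Y\sim W_\nu(\cdot\mid a_0)$.

Write $\Phi_n=\varphi(Y_n)$, with orthogonal Hoeffding decomposition $\sum_U\Phi_{n,U}$ over sets $U$ of bits. Only sets meeting both $A$ and $A^c$ contribute to the defect, and their four copies are orthogonal. Hence
$$\mathbb E\square\ge2\sum_{|U|\ge2}\mathbb E\|\Phi_{n,U}\|^2.$$
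With $\xi_{n,i}=\mathbb E[\Phi_n\mid Z_i]-\mathbb E\Phi_n$, it follows that
$$\Phi_n=\mathbb E\Phi_n+\sum_i\xi_{n,i}+o(1)\quad\text{in mean square}.\tag{5}$$
Conditioning (5) on any set of bits shows that every partial sum of the $\xi_{n,i}$ is within $o(1)$ in mean square, uniformly, of a variable of norm at most $C$.

Order the $\xi_{n,i}$ by decreasing second moment and pad with zeros, so that $\mathbb E\|\xi_{n,i}\|^2\le C/i$. They take values in a fixed compact set. Along a subsequence, each converges in law to a centered $\xi_i$ with at most two values. Take these limits independent. Their second moments are summable, so $\sum_i\xi_i$ converges almost surely.

Fix a unit vector $e\in L^2(p)$ and let
$$v=\lim_{m\to\infty}\limsup_n\sum_{i>m}\mathbb E\langle e,\xi_{n,i}\rangle^2.$$
Suppose $v>0$. Given $N$, choose $m$ with $C/m\le v/(4N)$. For infinitely many $n$, we can greedily form $N$ disjoint groups of terms $\langle e,\xi_{n,i}\rangle$ with $i>m$, each of total variance at least $v/(4N)$.

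By the observation after (5), the group sums have subsequential limits in law that obey the same variance bound. These limits are independent, and their sum is bounded by $C$. Each has an essential range of diameter at least $\sqrt{v/N}$, and these diameters add. Thus $\sqrt{vN}\le2C$ for all $N$, which is impossible.

So $v=0$, and $\langle e,\varphi(Y)\rangle$ has the law of $\langle e,\mathbb E\varphi(Y)+\sum_i\xi_i\rangle$ for every $e$. One-dimensional projections determine the law, so the problem splits. ∎

### A.2 Small loss forces a good event

Fix $\delta\in(0,1)$ and $C_0>0$, to be chosen in Lemma A.3. Partition $\mathcal Y$ into $n_\delta$ Borel cells on which every $\log K(a,\cdot)$ varies by at most $\delta$. Let $k=\lceil C_0\log d\rceil$. Under both $P$ and $Q$, draw an independent uniform tuple $J=(j_1,\dots,j_k)$ of distinct coordinates.

Write $u=x_{J^c}$, and let $\omega_t$ be the cell of $g_{j_t}(z)$. Given $J$, the $Q$-density of $(u,\omega_{<t})$ is
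$$h(u,\omega_{<t})=\sum_{z\text{ with cells }\omega_{<t}}\pi(z)\prod_{j\notin J}K(x_j,g_j(z)).$$
We write $h(u)$ when no cells are specified. Define
$$m_t(a)=\mathbb E_Q\big[K(a,g_{j_t}(Z))\mid J,u,\omega_{<t}\big],\qquad \delta_t=\sup_a|m_t(a)-1|.$$
Call $z$ *flat* for $(J,u)$ if $\sum_{t\le k}\delta_t\le\delta k$. Call it *good* for $(J,x)$ if it is flat, $h(u)\le d$ and $\ell(x,z)\le\log d$.

**Lemma A.2.** *There is a constant $C'$, which may also depend on $\delta$ and $C_0$, such that for large $d$ and all $s\le\log d$,*
$$P(\ell\le s,\ Z\text{ not good})\le\frac1d+C'e^s\,\frac{\log d}{\sqrt d}.$$

*Proof.* For $U\subseteq[d]$ and weights $\alpha(z)\ge0$, let
$$H(x_U)=\sum_z\alpha(z)\prod_{j\in U}K(x_j,g_j(z)),\qquad H_j=\int H\,p(dx_j).$$
We claim that, for $M\ge2$,
$$\sum_{j\in U}\int\frac{(H-H_j)^2}{H_j}\,\mathbf 1\{M^{-1}\le H_j\le M\}\,dp^{\otimes U}\le C\sqrt d\,\log M\sum_z\alpha(z).\tag{6}$$
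We have $|\log(H/H_j)|\le C$. Let $\psi$ be the logarithm clipped at $\pm(\log M+C)$. The product $(H-H_j)(\psi(H)-\psi(H_j))$ is always nonnegative, and is at least $c(H-H_j)^2/H_j$ on the indicated set. The integral of $(H-H_j)\psi(H_j)$ vanishes. So the left side of (6) is at most
$$C\log M\int\Big|\sum_j(H-H_j)\Big|\,dp^{\otimes U}\le C\log M\sum_z\alpha(z)\,\mathbb E_Q\Big[\Big|\sum_{j\in U}\Big(1-\frac1{K(X_j,g_j(z))}\Big)\Big|\ \Big|\ Z=z\Big].$$
The inner summands are independent, bounded and centered, so the expectation is at most $C\sqrt d$. This proves (6).

Now fix $t$ and the indices other than $j_t$, and let $U$ be the complement of those indices. Let $\alpha$ be $\pi$ restricted to the strings with cells $\omega_{<t}$. For $j=j_t$ we have $H_j=h(u,\omega_{<t})$ and $H/H_j=m_t(x_j)$.

Take $M=d\,n_\delta^k$. Then $Q(h(u,\omega_{<t})<1/M)\le1/d$, and $h(u,\omega_{<t})\le h(u)$. Summing (6) over $\omega_{<t}$ and averaging over $J$ gives
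$$\mathbb E_Q\big[\|m_t-1\|^2;\ h(u)\le d\big]\le C'\,\frac{\log d}{\sqrt d}.$$
The $m_t$ are equicontinuous and $p$ has full support, so $\delta_t\le\delta/2+C'\|m_t-1\|^2$. Markov's inequality yields
$$Q(Z\text{ not flat},\ h(u)\le d)\le C'\,\frac{\log d}{\sqrt d}.$$
Finally, $\mathbb Eh(u)=1$ under $P$, so $P(h(u)>d)\le1/d$. Apply (3). ∎

### A.3 Good squares are nearly parallelograms

Given $X=x$, form a square from $q(\cdot\mid x)$, independently of $J$. Let $\square_j$ be the defect of $g_j$. Let $b_j(a)$ be the sign of $\mathbb E[K(a,g_j(Z))/K(x_j,g_j(Z))\mid x]-1$, and put
$$\chi_j(y)=\int b_j(a)\Big(\frac{K(a,y)}{K(x_j,y)}-1\Big)p(da),\qquad \Psi=\frac1d\sum_j\big[\square_j+\chi_j(g_j(Z))\big].$$
Then $|\Psi|\le C$. By Lemma A.1, for every $x$,
$$\mathbb E[\Psi\mid x]+\frac1d\sum_j\mathbb E[\sigma(g_j(Z))\mid x]\ge4\tau.\tag{7}$$

**Lemma A.3.** *The constants $\delta$ and $C_0$ can be chosen so that*
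$$P(\text{all four corners good},\ \Psi>\tau)\to0.$$

*Proof.* For fixed $(J,x)$, define
$$w(z)=Q(z\mid J,u)\,\mathbf 1\{z\text{ flat}\}\prod_{j\in J}K(x_j,g_j(z)).$$
If $z$ is good, then $q(z\mid x)=e^\ell h(u)w(z)\le d^2w(z)$.

For $\theta\in[0,1]$, let $G_t(y)=K(x_{j_t},y)e^{\theta\chi_{j_t}(y)}$, treating $x$ as a fixed parameter. Expanding the exponential gives
$$\mathbb E_Q[G_t(g_{j_t}(Z))\mid J,u,\omega_{<t}]\le m_t(x_{j_t})+\theta\int b_{j_t}(a)\big(m_t(a)-m_t(x_{j_t})\big)p(da)+C\theta^2.$$
The right side is at most $e^{3\delta_t+C\theta^2}$. Let $\underline G_t(\omega)$ be the infimum of $G_t$ on the cell $\omega$, so that $G_t\le e^{C\delta}\underline G_t$. Since $\delta_t$ is determined by $(J,u,\omega_{<t})$, the product $\prod_t\underline G_t(\omega_t)e^{-3\delta_t-C\theta^2}$ has mean at most one under $Q(\cdot\mid J,u)$. Therefore
$$\sum_zw(z)\exp\Big(\theta\sum_{j\in J}\chi_j(g_j(z))\Big)\le e^{C(\delta+\theta^2)k},\tag{8}$$
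and
$$P\Big(Z\text{ good},\ \sum_{j\in J}\chi_j(g_j(Z))>\frac{\tau k}4\Big)\le d^2e^{-\theta\tau k/4+C(\delta+\theta^2)k}.\tag{9}$$

Next fix $J,u,A,z,z'$. Let $\mu$ be the product probability measure on $x_J$ whose factors are proportional to $K(\cdot,g_j(z^{00}))K(\cdot,g_j(z^{11}))\,p$. Define $\mu'$ in the same way from the other diagonal. Identifying these measures with their densities, (4) gives
$$\mu\{\mu\le\mu'\}\le\int\sqrt{\mu\mu'}\,dp^{\otimes J}\le\exp\Big(-c\sum_{j\in J}\square_j\Big).$$
Where $z$ and $z'$ are good, the law of $(x_J,z,z')$ given $(J,u,A)$ is dominated by $d^4w(z)w(z')p^{\otimes J}(dx_J)$. For each $(z,z')$, this measure is a multiple of $\mu$. Its total mass is at most $d^4e^{2C\delta k}$, by (8) with $\theta=0$.

Exchanging the diagonals preserves the joint law of $X$ and the square, and interchanges $\mu$ and $\mu'$. The case $\mu'\le\mu$ therefore obeys the same bound, and
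$$P\Big(\text{all four good},\ \sum_{j\in J}\square_j>\frac{\tau k}4\Big)\le2d^4e^{2C\delta k-c\tau k/4}.\tag{10}$$

Choose $\theta$ small, then $\delta$ small, then $C_0$ large, so that (9) and (10) tend to zero. The tuple $J$ is independent of $X$ and the square, and $k\to\infty$. By Chebyshev's inequality, the average over $J$ of the summands of $\Psi$ is within $\tau/2$ of $\Psi$ with probability $1-o(1)$. ∎

### A.4 Noise stability of the decoder

This is the only part of the proof that uses regularity of $\lambda$. We first show that $S/d\to I$ in probability.

Let $\nu_Z$ be the empirical measure of $g(Z)$. Under $Q$, given $Z$, the $X_j$ are independent with densities $K(\cdot,g_j(Z))$. For continuous $f$, consider
$$\frac1d\sum_jf(X_j)-\iint fK\,dp\,d\nu_Z\qquad\text{and}\qquad\frac Sd-\iint K\log K\,dp\,d\nu_Z.$$
By Hoeffding's inequality, each exceeds any fixed tolerance in absolute value with exponentially small $Q$-probability. Since $P(\ell>\sqrt d)\to0$, (3) shows that both tend to zero in $P$-probability. Under $P$ we also have $d^{-1}\sum_jf(X_j)\to\int f\,dp$, and $\int\sigma\,d\nu_Z\to0$ by (2). By compactness, $\nu_Z$ approaches $\mathcal N$ in probability. Regularity gives the claim.

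We can thus choose $\gamma=\gamma_d\to0$, with $\gamma\ge d^{-1/2}$, so that the sets
$$T_z=\{x:\ \ell(x,z)\le\gamma d,\ |S(x,z)-dI|\le\gamma d\}$$
satisfy $P(X\in T_Z)\to1$. Write $P_z$ for the law of $X$ given $Z=z$. Replace $T_z$ by the empty set whenever $P_z(T_z)<3/4$. Markov's inequality shows that $P(X\in T_Z)\to1$ still holds.

Define the pseudometric
$$\operatorname{dist}(z,z')^2=\frac1d\sum_j\|\varphi(g_j(z))-\varphi(g_j(z'))\|^2.$$
By (4),
$$P_z(T_z\cap T_{z'})\le e^{2\gamma d}\int e^{(S(x,z)+S(x,z'))/2}\,p^{\otimes d}(dx)\le e^{2\gamma d-cd\operatorname{dist}(z,z')^2}.\tag{11}$$
Conditional independence gives the Han-type inequality
$$\sum_iI(X;Z_i\mid Z_{-i})\le\sum_i\big[H(Z_i\mid Z_{<i})-H(Z_i\mid X)\big]=I(X;Z)\le Cd.\tag{12}$$

Let $z\oplus F$ denote $z$ with the bits in $F$ flipped, and put $f_i(x,z)=q_i(1-z_i\mid x)$. Call $(x,z,i)$ a *jump* if $x\in T_z\cap T_{z\oplus i}$ and $\operatorname{dist}(z,z\oplus i)>\gamma^{1/4}$.

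**Lemma A.4.** $\ \mathbb E\sum_if_i(X,Z)\,\mathbf 1\{(X,Z,i)\text{ is a jump}\}\to0$.

*Proof.* Consider an edge $\{z,z'\}$, with $z'=z\oplus i$, that carries a jump for some $x$. By (11), both $P_z$ and $P_{z'}$ give $T_z\cap T_{z'}$ mass at most $\epsilon_d=e^{-cd^{3/4}}$ for large $d$. The weight $q(z\mid x)f_i(x,z)$ is symmetric in the two endpoints. So the edge contributes at most $2\epsilon_d\min(\pi(z),\pi(z'))$.

Both $T_z$ and $T_{z'}$ are nonempty. Hence $P_z(T_z)\ge3/4$ and $P_{z'}(T_z)\le1/4+\epsilon_d$, so the two posteriors are at total variation distance at least $1/3$. The posterior at the less probable endpoint is then at distance at least $1/6$ from the posterior given $z_{-i}$.

By Pinsker's inequality, the edge contributes at least $\min(\pi(z),\pi(z'))/18$ to the left side of (12). The expectation in the lemma is therefore at most $Cd\,\epsilon_d$. ∎

Let $\bar f_i(z)=\mathbb E[f_i(X,z)\mid Z=z]$. With $\mathrm{kl}$ the binary divergence, put
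$$r(x,z)=\frac1d\sum_i\mathrm{kl}\big(f_i(x,z)\,\|\,\bar f_i(z)\big).$$
The $i$th divergence has mean $I(X;Z_i'\mid Z)=H(Z_i'\mid Z)-H(Z_i\mid X)$, which is at most $I(X;Z_i\mid Z_{-i})$. Thus $\mathbb Er\le C$ by (12).

Let $Z^\eta$ be obtained from $Z$ by redrawing each bit from $q_i(\cdot\mid X)$, independently with probability $\eta$.

**Lemma A.5.** *For all $t,r_0>0$, there is $\eta\in(0,\frac12]$ such that*
$$P\big(r(X,Z)\le r_0,\ \operatorname{dist}(Z,Z^\eta)>t\big)\to0.$$

*Proof.* We work throughout on $\{r\le r_0\}$. Write $Z^\eta=Z\oplus F$. Given $(x,z)$, the set $F$ contains each $i$ independently with probability $\eta f_i$.

Fix $\theta>0$, and call $i$ *exceptional* if $f_i>e^{\theta d}\bar f_i$. Since $\mathrm{kl}(f\|\bar f)\ge f\log(f/\bar f)-f$, the exceptional bits satisfy $\sum f_i\le2r_0/\theta$ for large $d$. The probability that none of them flips is thus at least $1/\Gamma$, where $\Gamma=e^{2r_0/\theta}$.

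Let $F_0$ be the nonexceptional part of $F$. Add the exceptional elements of $F$ in increasing order, obtaining $F_0\subset F_1\subset\dots\subset F_n=F$. For every set $F'$,
$$P(F'\in\{F_0,\dots,F_n\}\mid x,z)\le\Gamma\,P(F=F'\mid x,z).\tag{13}$$
Indeed, the event on the right only adds the independent requirement that no later exceptional bit flips.

*Exceptional flips.* Given $X$, the pair $(Z,Z^\eta)$ is exchangeable. So $P(X\notin T_{Z\oplus F})=o(1)$. Exchangeability and Lemma A.4 also show that the probability of some $i\in F$ making $(X,Z\oplus F,i)$ a jump is $o(1)$.

By (13), both statements hold simultaneously for all the $F_m$. With probability $1-o(1)$, therefore, every step from $Z\oplus F_0$ to $Z^\eta$ has length at most $\gamma^{1/4}$. The expected number of steps is at most $r_0/\theta$. Hence $\operatorname{dist}(Z\oplus F_0,Z^\eta)\to0$ in probability.

*Other flips.* Let $R_z$ be the law of a set containing each $i$ independently with probability $\eta\bar f_i(z)$. It does not depend on $x$. Put
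$$\Lambda(F')=\log\frac{P(F=F'\mid x,z)}{R_z(F')}.$$
Exceptional bits contribute nonpositive terms to $\Lambda(F_0)$. Given $(x,z)$, the other bits contribute independent terms $\Lambda_i\le\theta d$. These satisfy $\mathbb Ee^{-\Lambda_i}=1$ and, by convexity, $\mathbb E\Lambda_i\le\eta\,\mathrm{kl}(f_i\|\bar f_i)$.

For $v\le M$ and $M\ge0$ we have $v^2\le(2+M)(e^{-v}-1+v)$. Thus $\mathbb E\Lambda_i^2\le(2+\theta d)\mathbb E\Lambda_i$, and Chebyshev's inequality gives
$$P(\Lambda(F_0)>2\eta r_0d\mid x,z)\le\frac{2+\theta d}{\eta r_0d}.$$

If instead $\Lambda(F')\le2\eta r_0d$, then (13) gives $P(F_0=F'\mid x,z)\le\Gamma e^{2\eta r_0d}R_z(F')$. Summing over $z$ and $F'$ and applying (11),
$$P\Big(\Lambda(F_0)\le2\eta r_0d,\ X\in T_Z\cap T_{Z\oplus F_0},\ \operatorname{dist}(Z,Z\oplus F_0)>\frac t2\Big)\le\Gamma e^{(2\eta r_0+2\gamma-ct^2/4)d}.$$
This tends to zero for $\eta=\min\{\frac12,ct^2/(16r_0)\}$, which does not depend on $\theta$. The probability in the lemma thus has upper limit at most $\theta/(\eta r_0)$. Let $\theta\to0$. ∎

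### A.5 Conclusion

Let $\mathsf T_\eta$ be the operator on a finite product probability space that redraws each coordinate with probability $\eta$. Mossel et al. (2013, Corollary 1.11) prove that $\|\mathsf T_\eta f\|_{s'}\ge\|f\|_s$ for positive $f$, whenever $s'<s<1$ and $(1-s)/(1-s')\ge1-\eta$. Take $s=\eta/2$, let $s'$ be its Hölder conjugate, and apply the reverse Hölder inequality. For a random point $U$, its redrawn copy $U^\eta$, and any sets $\mathcal A,\mathcal B$, this gives
$$\Pr(U\in\mathcal B,\ U^\eta\in\mathcal A)\ge\big(\Pr(\mathcal A)\Pr(\mathcal B)\big)^{2/\eta}.\tag{14}$$

We claim that $P(Z\text{ good})\to0$. Suppose instead that it is at least $2\varepsilon$ along a subsequence. Let $\Omega$ be the set of $x$ with
$$P(Z\text{ good}\mid x)\ge\varepsilon\qquad\text{and}\qquad\frac1d\sum_j\mathbb E[\sigma(g_j(Z))\mid x]\le\tau.$$
By (2), $P(X\in\Omega)\ge\varepsilon-o(1)$.

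By (7) and $|\Psi|\le C$, there is a constant $\beta>0$ with $P(X\in\Omega,\Psi>2\tau)\ge4\beta$ for large $d$. Choose $r_0$ so that the probability of some corner having $r>r_0$ is at most $2\beta$. Define
$$\mathcal A=\{\Psi\le\tau\},\qquad\mathcal B=\{\Psi>2\tau,\ r\le r_0\text{ at all four corners}\}.$$
Then $P(X\in\Omega,\mathcal B)\ge2\beta$. Hence, on a set of $(x,A)$ of probability at least $\beta$, we have $x\in\Omega$ and $P(\mathcal B\mid x,A)\ge\beta$.

Two applications of Cauchy–Schwarz give
$$P(\text{all four good}\mid x,J,A)\ge P(Z\text{ good}\mid x,J)^4.$$
By Jensen's inequality, the average of the right side over $J$ is at least $\varepsilon^4$ for $x\in\Omega$. Lemma A.3 then gives $P(\mathcal A\mid x,A)\ge\varepsilon^4/2$ for $x\in\Omega$, outside a set of $(x,A)$ of probability $o(1)$.

The set $\varphi(\mathcal Y)$ is compact in the uniform norm and $p$ has full support, so its uniform and $L^2(p)$ topologies agree. The summands of $\Psi$ are therefore bounded functions of the four vectors $\varphi(g_j(\cdot))$, with a common modulus of continuity. So there is a fixed $t>0$ such that moving each corner by at most $t$ in $\operatorname{dist}$ changes $\Psi$ by less than $\tau$.

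Take $\eta$ from Lemma A.5 for these $t$ and $r_0$. Apply (14) to the $2L$ bits of $(Z,Z')$, conditionally on $(x,A)$. The square moves from $\mathcal B$ to $\mathcal A$ with probability at least
$$(\beta-o(1))\,(\beta\varepsilon^4/2)^{2/\eta}.$$
On that event, some corner with $r\le r_0$ moves by more than $t$. Each corner and its redrawn copy have, jointly with $X$, the law of $(Z,Z^\eta)$. This contradicts Lemma A.5 and proves the claim.

Lemma A.2 now gives $P(\ell\le(\frac12-\varepsilon')\log d)\to0$ for every $\varepsilon'>0$. Since $\mathbb E\ell_-\le1$, we obtain $\mathbb E\ell\ge(\frac12-o(1))\log d$. The lower bound follows from (2). ∎

## B The remaining claims of Theorem 3.2

### B.1 Positivity in every dimension

Using $n$ independent copies of a code gives $\Delta_{nd}^{\rm any}\le n\Delta_d^{\rm any}$. So $\Delta_d^{\rm any}=0$ for some $d$ would contradict Appendix A.

### B.2 Problems that split

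Let $\Xi=\sum_i\xi_i$ be the series in Definition 3.1, and let the independent bits $B=(B_i)$ record the values of its terms. Choose a measurable $y(B)\in\mathcal Y_*$ with $\varphi(y(B))=\Xi$. Given $X=a$, let $B$ have density
$$\frac{K(a,y(B))}{K(a_0,y(B))}=e^{\Xi(a)-\Xi(a_0)}$$
with respect to its original law. This density integrates to $\int K(a,y)\nu(dy)=1$.

The difference $v_i$ between the two values of a nondegenerate $\xi_i$ is a difference of elements of $\varphi(\mathcal Y_*)$, so it is a continuous function. Set $v_i=0$ for degenerate terms. For every $L$, $\Xi$ is the sum of $\sum_{i\le L}v_iB_i$ and a function of the later bits. The density therefore factors, and $B_1,\dots,B_L$ are conditionally independent given $X$.

The posterior density of $X$ given $B$ is $K(\cdot,y(B))$. By (1),
$$I(X;B)+\lambda\mathbb E\rho(X,y(B))=V.$$
Keeping only $L$ bits cannot increase the information, and $y(B)$ is a limit in probability of functions of finitely many bits. Thus $\Delta_1^{\rm any}=0$, and $\Delta_d^{\rm any}=0$ by taking copies. ∎

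### B.3 The deterministic upper bound

This is the classical random-coding argument (cf. Pilc, 1968; Yang & Zhang, 1999), in the Lagrangian form needed here. Fix $\nu\in\mathcal N$. We have $I>0$, since otherwise $\varphi=0$ $\nu$-almost surely and the problem splits.

Draw $M=2^{\lceil dI/\log2\rceil}$ codewords independently from $\nu^{\otimes d}$. Encode $x$ by a codeword $Y$ that maximizes $S=\sum_j\log K(x_j,Y_j)$. By (1), the mean redundancy is $\log M-\mathbb E\max S$.

For one codeword, let $\kappa_x(t)=\log\mathbb Ee^{tS}$ and $m_x=\kappa_x'(1)$. Then $\kappa_x(1)=0$, and $m_X$ is a sum of $d$ bounded i.i.d. terms of mean $I$. Hence $U_x=(\log M-m_x)^2/d$ satisfies $\mathbb EU_X\le C$.

Since $I>0$, the variable $\log K(a,Y_1)$ is nondegenerate for a set of $a$ of positive measure. So $cd\le\kappa_x''\le Cd$ on $[0,2]$, outside an exponentially unlikely set of $x$. For the remaining $x$ and $|v-m_x|\le cd$, choose $t\in[0,2]$ with $\kappa_x'(t)=v$. Convexity gives
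$$tv-\kappa_x(t)\le v+(t-1)(v-m_x)\le v+C(v-m_x)^2/d.$$
By the Berry–Esseen theorem, the law tilted by $e^{tS}$ gives $[v,v+C]$ probability at least $c/\sqrt d$. Therefore
$$\Pr(S\ge v\mid x)\ge c\,d^{-1/2}e^{-v-C(v-m_x)^2/d}.$$

Set $v=\log M-\frac12\log d-w$. For a small constant $c'$, all $0\le w\le c'd$, and $x$ outside an exponentially unlikely set, we obtain
$$\Pr(\max S<v\mid x)\le\exp\big(-c\,e^{w/2-CU_x}\big).$$
Integrate over $w$, using monotonicity and $|S|\le Cd$ for the remaining range. This gives
$$\log M-\mathbb E\max S\le\tfrac12\log d+C(1+\mathbb EU_X).$$
Some codebook does at least as well as the average. ∎

## C Proof of Corollary 4.1

For each source, convexity provides a minimizer $\nu$ that is invariant under the symmetries of the source. Thus $c_*$ is constant.

Suppose a series as in Definition 3.1 has two nondegenerate terms, with differences $v_1,v_2\ne0$. Conditioning on the other terms shows that $\varphi(\mathcal Y_*)$ contains a *parallelogram* $w,\ w+v_1,\ w+v_2,\ w+v_1+v_2$. If there is no such parallelogram, splitting requires $\varphi(Y)$ to take at most two values.

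**Uniform $M$-ary source.** The set $\mathcal N$ contains only the uniform law, so $\lambda$ is regular. The vectors $\varphi(y)=\lambda(\mathbf 1_y-1/M)$ are the vertices of a simplex and contain no parallelogram. Since $\varphi(Y)$ takes $M\ge3$ values, the problem does not split.

**Circle.** With $\mathsf I_n$ the modified Bessel functions,
$$-\sigma(y)=-\lambda|y|^2+\log\mathsf I_0(2\lambda|y|)+\text{const}.$$
The product formula $\mathsf I_0(s)=\prod_n(1+s^2/j_{0,n}^2)$ shows that this is strictly concave in $|y|^2$. Its slope at zero is $\lambda^2-\lambda$. So $\mathcal Y_*=\{0\}$ for $\lambda\le1$, while for $\lambda>1$ it is one circle of radius $r>0$.

Every $\mathsf I_n(2\lambda r)$ is nonzero. Taking Fourier coefficients in the definition of $\mathcal N$ therefore shows that its only member is the uniform law on that circle. In particular, $\lambda$ is regular.

The map $\varphi(y)=2\lambda\langle\cdot,y\rangle$ is a multiple of a linear isometry. A parallelogram inscribed in a circle has orthogonal sides, and the plane has no three pairwise orthogonal nonzero vectors. A splitting series would thus have at most two nondegenerate terms and at most four values. But $W_\nu(\cdot\mid a_0)$ has no atoms.

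**Ramp.** With $s=(a-b)\bmod1$,
$$\langle x_a,x_b\rangle=\tfrac1{12}-\tfrac12s(1-s).$$
Its distributional second derivative in $a$ is $1$ minus the unit mass at $b$. Every $y\in\mathcal Y_*$ maximizes $\int e^{-\lambda\|x_a-y\|^2}da$ over $\mathcal Y$, and hence over $L^2[0,1]$. Differentiating gives $y=\int x_bK(b,y)\,db$. Since $\log K(a,y)=2\lambda\langle x_a,y\rangle+\text{const}$, the density $K=K(\cdot,y)$ satisfies
$$(\log K)''=2\lambda(1-K).\tag{15}$$
In particular, it is real analytic.

A parallelogram would give four such densities with $K_{00}K_{11}=e^bK_{01}K_{10}$ for a constant $b$. By (15), $K_{00}+K_{11}=K_{01}+K_{10}$. Hence
$$4(e^b-1)K_{01}K_{10}=(K_{01}-K_{10})^2-(K_{00}-K_{11})^2.$$
Each difference on the right integrates to zero, so each vanishes somewhere. This forces $b=0$. Equal sums and equal products then give $(K_{00}-K_{01})(K_{00}-K_{10})=0$ everywhere. By analyticity one factor vanishes identically, so one side of the parallelogram is zero, a contradiction.

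It remains to exclude $\varphi(Y)$ taking at most two values. In that case $\alpha K_0+(1-\alpha)K_1=1$ for two solutions of (15), possibly equal, and some $\alpha\in(0,1)$. By (15) and periodicity, $\alpha\log K_0+(1-\alpha)\log K_1$ is constant. This expression is a strictly concave function of $K_0$, so $K_0$ takes at most two values. Continuity gives $K_0=K_1=1$, and hence $I=0$. ∎
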